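# COUNTING THE CONTACT POINTS OF A STATE CONSTRAINT THAT APPROACHES THE CONTROL BOUNDARY OF A DISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neumann boundary control of an elliptic equation in the unit disc, with a strictly monotone or state-independent boundary nonlinearity. The data are analytic, the control is additive with quadratic cost, and no control bound is active. On the concentric disc of radius $e^{-d}$, the state is bounded above by a strict supersolution. We let $d\to0$ along an $L^2$-convergent sequence of stationary controls. The adjoint states then converge uniformly on the boundary. Each proper contact arc $I$ of the limit problem, on which the multiplier density is bounded away from zero, splits into $(|I|^2/16+o(1))\,d^{-2}$ contact points. Their limiting density is proportional to the distance from the ends of $I$ and does not otherwise depend on the data.

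**Key words.** Boundary control, semilinear elliptic equations, state constraints, atomic Lagrange multipliers, zeros of analytic functions

**AMS subject classifications.** 49K20, 35J25, 30C15

## 1. Introduction

The second order theory of Casas, Tröltzsch and Unger [6] separates two kinds of pointwise state constraints. If the constraint is imposed on a compact subset $A$ of the domain, the adjoint state is bounded on the control boundary, and general nonlinearities are allowed. If $A$ reaches the boundary, their standard condition needs dimension two and a control that appears linearly. Keeping $A$ away from the boundary is also useful in numerical analysis, see Krumbiegel, Meyer and Rösch [8].

We ask how one situation turns into the other when the margin $d$ between $A$ and the boundary closes. For $d=0$ the constraint may be active along an arc. For $d>0$ the state is analytic near $A$, so with an analytic obstacle this arc has to break into isolated points. How many are there, and where do they lie?

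Since the equation smooths on the scale $d$, one might expect about $1/d$ points, distributed according to the limiting multiplier. Both guesses are wrong. We work in the disc with an additive control, a setting in which both kinds of constraints are admitted in [6]. On a strictly complementary contact arc $I$, we prove that the number of contact points per unit angle is asymptotically
$$\frac{\operatorname{dist}(\theta,\partial I)}{4d^2}.$$
The objective, the nonlinearity and the obstacle enter only through the end points of $I$. We also determine the exponentially small distance between state and obstacle inside the arc. In spite of this fragmentation, the boundedness of the adjoint state used in [6] holds uniformly in $d$.

The structure of multipliers for distributed controls was investigated by Bergounioux and Kunisch [2] and by Casas, Mateos and Vexler [5]. Problems with finitely many constraints or finitely many active points are treated by Casas [4] and by Merino, Neitzel and Tröltzsch [9]. In those papers finiteness is an assumption. We know of no earlier asymptotic count of the active points in elliptic control.

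The closest results belong to information theory. Smith [10] deduced from analyticity that the optimal input of the amplitude-constrained Gaussian channel is discrete. Dytso, Yagli, Poor and Shamai [7] bounded the number of its atoms by counting complex zeros, and Abbott and Machta [1] predicted a power law with exponent $4/3$. The asymptotics of this support are the subject of the recent preprints [11], [12]. Blaschke factors of a strip, which we use, also occur in [11]. These works concern an entire kernel.

In our problem each atom produces poles on the edges of a strip of half-width $2d$, and this permits an exact count. If there are $N$ atoms, the second derivative of the slack has exactly $2N$ zeros in the relevant part of the strip. Rolle's theorem finds all but at most two of them. This deficit of two fixes the constant $1/16$. The other tools are classical: a bounded maximum principle for potentials, Littlewood's form of the argument principle, and the Markov–Krein exponential representation of interlacing products.

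Our results are restricted to the disc, analytic data and inactive control bounds. No convexity or second order condition is required.

## 2. The optimal control problem

Let $\Omega\subset\mathbb R^2$ be the unit disc. We identify its boundary $\Gamma$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$, and regard functions and measures on $\mathbb T$ as periodic on $\mathbb R$. For $d\ge0$, problem $(\mathrm P_d)$ is to *minimize*
$$\int_\Gamma\Big(g(\theta,y)+\frac12u^2\Big)\,d\theta,\qquad u\in L^2(\Gamma),\tag{2.1}$$
subject to the *state equation*
$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(\theta,y)+u\ \text{ on }\Gamma,\tag{2.2}$$
and the *state constraint*
$$y\le\psi\quad\text{on }A_d=\{|x|\le e^{-d}\}.\tag{2.3}$$
A positive weight in front of $u^2$ can be absorbed into $g$. We assume:

**(A1)** The functions $b,g:\mathbb T\times\mathbb R\to\mathbb R$ extend holomorphically to $\{|\operatorname{Im}\theta|<s_0\}\times\mathbb C$ for some $s_0>0$. Either $b_y<0$ on $\mathbb T\times\mathbb R$, or $b_y\equiv0$.

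**(A2)** The obstacle $\psi\in C^2(\overline\Omega)$ is real analytic in a neighbourhood of $\Gamma$, and $-\Delta\psi+\psi>0$ in $\Omega$.

For instance, $b=-y-y^3$ and $\psi=1$ are allowed. Equation (2.2) has a unique solution in $H^1(\Omega)\cap C(\overline\Omega)$. The map $u\mapsto y$ from $L^2(\Gamma)$ into this space is continuous and bounded on bounded sets, see Casas [3]. By (A2) and the maximum principle, $y\le\psi$ on $\partial A_d$ implies $y<\psi$ inside $A_d$. Thus only the circle $\partial A_d$ matters.

## 3. Optimality system and passage to the limit

Let $Y=y|_\Gamma$ and $\hat h_k=\frac1{2\pi}\int_{\mathbb T}e^{-ik\theta}h$. Separation of variables gives $\partial_\nu y=\Lambda Y$ and $y|_{\partial A_d}=EY$. Here $\Lambda$ and $E$ are the Fourier multipliers
$$\lambda_k=\mathcal I_k'(1)/\mathcal I_k(1),\qquad e_k=\mathcal I_k(e^{-d})/\mathcal I_k(1),$$
where $\mathcal I_k$ is the modified Bessel function. Its power series shows that $\lambda_k>0$ and $0<e_k\le e^{-d|k|}$. Uniformly in $d\le1$ and $k\ne0$, it also gives
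$$\lambda_k=|k|+O(|k|^{-1}),\qquad e_k=e^{-d|k|}\Big(1-\frac{1-e^{-2d}}{4|k|}+O(k^{-2})\Big).\tag{3.1}$$

The *slack* is $W(\theta)=(\psi-y)(e^{-d}e^{i\theta})$, and its zeros are the *contact points*. We call $(u,\mu)$ *stationary* if $\mu$ is a nonnegative measure on $\mathbb T$ and
$$\Lambda Y=b(\cdot,Y)+u,\qquad \Lambda u=b_y(\cdot,Y)u-g_y(\cdot,Y)-E\mu,\tag{3.2}$$
$$W\ge0,\qquad \int_{\mathbb T}W\,d\mu=0.\tag{3.3}$$
This is the usual first order system, in which the trace of the adjoint state equals $-u$. Negative constant variations of $u$ lower the linearized state strictly. Hence the linearized Slater condition holds, and every local solution is stationary with some $\mu$ [3].

**(A3)** For a sequence $d\downarrow0$, the pairs $(u_d,\mu_d)$ are stationary for $(\mathrm P_d)$, and $u_d\to u_0$ in $L^2(\Gamma)$.

Assumptions (A1)–(A3) hold from now on, and $d$ is small. We usually drop the index $d$. Constants $C,c>0$ do not depend on $d$, and terms $o(1)$ are uniform in the space variable. Put
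$$D=2d,\qquad F=W'',\qquad P_\tau(z)=\frac{\tau}{\pi(z^2+\tau^2)},\qquad P_\tau\mu(z)=\int_{\mathbb R}P_\tau(z-s)\,d\mu(s),$$
and write $P=P_D\mu$. On the real axis, $P_\tau$ acts as the multiplier $e^{-\tau|k|}$. For $|t|<D$,
$$\operatorname{Re}P(\theta+it)=\tfrac12(P_{D-t}\mu+P_{D+t}\mu)(\theta),\qquad |P(\theta+it)|\le\frac{D}{D-|t|}P(\theta).\tag{3.4}$$
For every nonnegative measure $\tilde\mu$ on $\mathbb R$,
$$\sup_{\mathbb R}P_\tau\tilde\mu\le2\sup_{\operatorname{supp}\tilde\mu}P_\tau\tilde\mu .\tag{3.5}$$
To see this, compare the contribution from each side of a point with its value at the nearest support point on that side.

**LEMMA 3.1.** *The masses $\mu(\mathbb T)$ are bounded. There are continuous functions $a=a_d$ on $\mathbb T$ with $0<\operatorname{Re}a\le C$ and $|\operatorname{Im}a|\le o(1)\operatorname{Re}a$ such that, uniformly in $d$,*
$$\hat F_k=e^{-Dk}\Big(-\hat\mu_k+\frac1k\widehat{(a\mu)}_k+O(k^{-3/2})\Big),\qquad k\ge1.\tag{3.6}$$

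The proof is given in Appendix 7.1.

**THEOREM 3.2.** *Under* (A1)–(A3), *$u_d\to u_0$ in $H^1(\Gamma)$. In particular, the adjoint states converge uniformly on $\Gamma$. Moreover, $\mu_d\rightharpoonup^* m\,d\theta$ with $m\in L^\infty(\mathbb T)$, and $(u_0,m\,d\theta)$ is stationary for $(\mathrm P_0)$. Its slack $W_0$ satisfies*
$$W_0''=f_0-m,\qquad m=f_0\,\chi_{\{W_0=0\}},\tag{3.7}$$
*with a continuous function $f_0$.*

We prove this together with a description of $F$ on the set
$$\Sigma=\{z=\theta+it:\ |t|\le D\}\setminus\{s\pm iD:\ s\in\operatorname{supp}\mu\}.$$

**LEMMA 3.3.** *There are functions $Q$ and $\eta\ge0$ on $\Sigma$ with the following properties.*

(i) *$F,P,Q$ are continuous on $\Sigma$ and holomorphic in its interior, and*
$$F=f_0(\theta)-P+\eta+o(1)(1+\eta),\qquad Q=\eta+o(1)(1+\eta).\tag{3.8}$$
*At an isolated atom $s$, the singularities of $F+P$ and $Q$ at $s\pm iD$ are at most logarithmic.*

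(ii) *$P\le C$ on $\mathbb R$, $\ \eta(\theta+it)\le CD\log\frac1{D-|t|}$, and $\int_{\mathbb T}\eta(\theta+iD)\,d\theta\to0$. At any fixed positive distance from $\operatorname{supp}\mu$, we have $|P|+\eta=o(1)$.*

(iii) *$P_{2D}\mu\to m$ and $F\to W_0''$ in $L^2(\mathbb T)$.*

*Proof of Theorem 3.2 and Lemma 3.3.* By (3.6) and the Cauchy–Schwarz inequality, on the real axis
$$|F+P|\le C+C\|P_d(a\mu)\|_{L^2}\le C+C\|P_d\mu\|_{L^2}.$$
Since $W$ attains its minimum on $\operatorname{supp}\mu$, we have $F\ge0$ there. Hence
$$\|P_d\mu\|_{L^2}^2=\int_{\mathbb T}P\,d\mu\le\int_{\mathbb T}(F+P)\,d\mu .\tag{3.9}$$
It follows that $\|P_d\mu\|_{L^2}\le C$, and then that $P\le C$ on $\operatorname{supp}\mu$. By (3.5),
$$P\le C\ \text{ on }\mathbb R,\qquad \mu([\theta,\theta+D])\le CD.\tag{3.10}$$

Next define
$$\ell(z)=\sum_{k\ge1}\frac{e^{-Dk}-e^{-2Dk}}k e^{ikz}=\log\frac{1-e^{iz-2D}}{1-e^{iz-D}}=\int_D^{2D}\frac{e^{iz-\tau}}{1-e^{iz-\tau}}\,d\tau .$$
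For $|\theta|\le\pi$ and $|t|\le D$, these formulas give $|\operatorname{Im}\ell|\le\pi$ and
$$\operatorname{Re}\ell\ge-\frac D2,\qquad |\ell|\le C\log\Big(1+\frac D{|\theta|+D+t}\Big),\qquad |\operatorname{Im}\ell|\le\frac{CD}{D+|\theta|}.$$
Put
$$Q(z)=\frac1{2\pi}\int_{\mathbb T}\big(a(s)\ell(z-s)+\overline{a(s)}\,\ell(s-z)\big)\,d\mu(s),$$
$$\eta(z)=\frac1{2\pi}\int_{\mathbb T}\operatorname{Re}a(s)\,\big(\operatorname{Re}\ell(z-s)+\operatorname{Re}\ell(s-z)+D\big)\,d\mu(s)\ge0 .$$
By (3.10), the terms containing $\operatorname{Im}\ell$ contribute $O(D\log(1/D))$ to $Q$. Together with $|\operatorname{Im}a|\le o(1)\operatorname{Re}a$, this proves the second relation in (3.8). The bounds for $\ell$ and (3.10) also give (ii).

The function $f=F+P-Q$ is real on the real axis and has bounded mean. By (3.6),
$$e^{Dk}\hat f_k=k^{-1}e^{-Dk}\widehat{(a\mu)}_k+O(k^{-3/2}),\qquad k\ge1.$$
Since $P_D(a\mu)$ is bounded in $L^2$, we get $\sum_{k\ge K}e^{Dk}|\hat f_k|\le CK^{-1/2}$. Thus $f$ is continuous on the closed strip. Along a subsequence, $f(\theta+it)=f_0(\theta)+o(1)$ with $f_0$ continuous and real. This proves (i) along that subsequence.

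By (A3), $Y_d$ and $W_d$ converge uniformly. The adjoint equation then determines a unique weak-* limit of $\mu_d$, and the limit pair is stationary for $(\mathrm P_0)$. By (3.10), the limit measure has a bounded density $m$. Passing to the limit in $W''=f-P+Q$ gives $W_0''=f_0-m$. In particular, $f_0$ does not depend on the subsequence. We have $W_0''=0$ a.e. on $\{W_0=0\}$ and $m=0$ a.e. elsewhere, so (3.7) holds.

Finally, (3.9) yields
$$\limsup\|P_d\mu\|_{L^2}^2\le\int_{\mathbb T}f_0m\,d\theta=\|m\|_{L^2}^2 .$$
Hence $P_d\mu\to m$ strongly in $L^2$. The same follows for $P$, $P_{2D}\mu$ and $E\mu$. This proves (iii), and (3.2) gives $\Lambda u_d\to\Lambda u_0$ in $L^2$. □

*REMARK 3.4.* The proof of Lemma 3.1 uses only the boundedness of $u_d$ in $L^2$, and shows that $|\hat u_k|\le C/(1+|k|)$. Thus every bounded sequence of stationary controls has a subsequence satisfying (A3). This applies to global solutions if $g$ is bounded below.

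## 4. Zeros of the second derivative of the slack

A connected component $I=[\theta_-,\theta_+]$ of $\{W_0=0\}$ is called a *regular contact arc* if $0<|I|<2\pi$ and $m\ge c>0$ a.e. on $I$. Section 6 shows that such arcs occur.

Fix a regular contact arc. By (3.7), $f_0\ge c$ on a compact interval $J$ containing $I$ in its interior. Then $W_0$ is convex on $J$, and therefore positive on $J\setminus I$.

The analytic function $W$ does not vanish identically, so it has finitely many zeros. Let $\theta_1<\dots<\theta_n$ be those in $J$, and let $N\le n$ be the number of them that are atoms of $\mu$. Since $W\to W_0$ uniformly and $\mu\rightharpoonup^*m\,d\theta$,
$$\theta_1\to\theta_-,\qquad\theta_n\to\theta_+,\qquad\max_j(\theta_{j+1}-\theta_j)\to0.\tag{4.1}$$
We work in the rectangle $R=J+i[-D,D]$ and put $G=1+P+Q$. By (3.4) and Lemma 3.3,
$$\operatorname{Re}G\ge\tfrac12(1+\eta),\qquad |F|+|G|\le\frac{CD}{D-|t|}.\tag{4.2}$$

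**LEMMA 4.1.** *On $\partial R\cap\Sigma$ we have $\operatorname{Re}F\ge c$ and $c\le|F/G|\le C$. The quotient $F/G$ extends continuously to $R$.*

*Proof.* We first show that
$$\tfrac12P_{2D}\mu\le f_0-c\quad\text{on }J.\tag{4.3}$$
Otherwise, along a subsequence there are points $s_d\to\bar s\in J$ with $\liminf P_{2D}\mu(s_d)\ge2f_0(\bar s)$. By (3.10), the measures $B\mapsto D^{-1}\mu(s_d+DB)$ have a vague limit point $\tilde\mu$, and their Poisson integrals converge locally uniformly.

On $\operatorname{supp}\mu$ we have $P\le f_0+o(1)$, by (3.8) and $F\ge0$. Hence $P_1\tilde\mu\le f_0(\bar s)$ on $\operatorname{supp}\tilde\mu$. By (3.5), the continuous function $P_1\tilde\mu$ is at most $2f_0(\bar s)$, and it is not identically equal to this value. Therefore
$$P_2\tilde\mu(0)=P_1(P_1\tilde\mu)(0)<2f_0(\bar s),$$
a contradiction.

On the horizontal edges, away from the singular points, $\operatorname{Re}P=\frac12P_{2D}\mu$. By (3.8) and (4.3), both $\operatorname{Re}F$ and $\operatorname{Re}G$ are comparable to $1+\eta$ there. Both $|F|$ and $|G|$ are comparable to $1+\eta+|\operatorname{Im}P|$.

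On the vertical sides, $F=f_0+o(1)$ and $G=1+o(1)$. At a singular point the pole of $P$ dominates, so $F/G\to-1$. □

Let $Z(\theta)$ be the number of zeros of $F$ in $R$ with real part less than $\theta$, counted with multiplicity. Let $N(\theta)$ be the number of atoms in $J$ to the left of $\theta$. Define
$$V(\theta)=\int_{-D}^D\log|F(\theta+it)|\,dt,\qquad \alpha(\theta)=\arg F(\theta+iD)\in\Big(-\frac\pi2,\frac\pi2\Big).$$

**LEMMA 4.2.** *The function $F$ has exactly $2N$ zeros in $R$. The function $V$ is continuous, and except at finitely many points of $J$,*
$$V'(\theta)=2\alpha(\theta)+2\pi\big(Z(\theta)-2N(\theta)\big).\tag{4.4}$$

*Proof.* The singularities of $\log|F|$ are logarithmic, so $V$ is continuous. Suppose the vertical segment through $\theta$ meets no zero and no singular point. By the Cauchy–Riemann equations, $V'(\theta)$ is the increment of $\arg F$ along this segment.

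Apply the argument principle to the part of $R$ on its left, with small indentations into $R$ at the singular points. Near an upper singular point,
$$F(z)\sim\frac{i\,\mu(\{\theta_j\})}{2\pi(z-\theta_j-iD)}.$$
In the limit of small indentations, passing one from right to left raises the argument from $\pi/2$ to $3\pi/2$. Elsewhere on the edge, $\operatorname{Re}F>0$.

Let $\theta_0$ be the left end of $J$. Each horizontal edge contributes $\alpha(\theta_0)-\alpha(\theta)+2\pi N(\theta)$, and the left side contributes $-2\alpha(\theta_0)$. This proves (4.4). At the right end of $J$ we have $V'=2\alpha$, so the total number of zeros is $2N$. □

We now locate these zeros. Since $W\ge0$ is analytic, $F>0$ in a punctured real neighbourhood of each $\theta_j$. Moreover, $F$ has integral zero over each gap $(\theta_j,\theta_{j+1})$. It therefore changes sign at two points $p_j<q_j$ of that gap. Thus $2n-2\le2N$, and only two cases are possible.

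*Case I: $n=N+1$.* Exactly one contact point carries no mass, and $F$ has no further zeros.

*Case II: $n=N$.* There are exactly two further zeros. If they are not real, they are conjugate. If they are real, parity places both in the same gap, at the same contact point, or in the same component of $J\setminus[\theta_1,\theta_n]$.

Outside any fixed neighbourhood of $I$, we have $F=f_0+o(1)$ in $R$. By (4.1), after passing to a subsequence, the massless point or the two further zeros therefore converge to a single point $\theta_*\in I$.

Define
$$\xi(\theta)=2\#\{\theta_j<\theta\}-\#\{p_j<\theta\}-\#\{q_j<\theta\}\in\{0,1,2\}.$$
In both cases $Z(\theta)-2N(\theta)$ is bounded. Outside a neighbourhood of $\theta_*$ of length $o(1)$,
$$Z(\theta)-2N(\theta)=2\chi_{\{\theta>\theta_*\}}-\xi(\theta).\tag{4.5}$$
Consequently $|V'|\le C$. Since $V\to0$ on $J\setminus I$, also $|V|\le C$.

**LEMMA 4.3.** *We have $\alpha\rightharpoonup0$ in $L^2(I)$.*

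*Proof.* On the upper edge over $I$, Lemma 3.3 and $m=f_0$ give
$$F-\overline P=f_0-P_{2D}\mu+\eta+o(1)(1+\eta)\to0$$
in measure. Both $F$ and $\overline P$ lie in the right half-plane, and $|F|\ge c$. Thus $\alpha+\arg P(\cdot+iD)\to0$ in measure.

The function $P$ has positive real part in the strip and is positive on the real axis. Hence
$$\arg P(\theta+iD)=\frac{d}{d\theta}\int_0^D\log|P(\theta+it)|\,dt$$
away from the atoms, and the integral is continuous in $\theta$. By (3.4), $cD\le|P|\le CD/(D-t)$, so the integral is $O(D\log(1/D))$. Its bounded derivative therefore tends weakly to zero. □

To relate $V$ to the density of zeros, we use the Green function of the strip $|t|<1$ with pole at the origin:
$$\gamma(s,t)=-\log\Big|\tanh\frac{\pi(s+it)}4\Big|,\qquad\kappa(s)=\int_{-1}^1\gamma(s,t)\,dt .$$
The kernel $\kappa$ is positive, continuous and exponentially decaying. Solving $-\Delta\gamma=2\pi\delta_0$ by Fourier transformation in $s$ gives
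$$\int_{\mathbb R}\gamma(s,t)\,ds=\pi(1-|t|),\qquad \int_{\mathbb R}\kappa(s)e^{-i\tau s}ds=2\pi\frac{\cosh\tau-1}{\tau^2\cosh\tau}>0.\tag{4.6}$$
In particular, $\int\kappa=\pi$. Let $\sigma=\sum_{j<n}(\delta_{p_j}+\delta_{q_j})$, and let
$$\Pi(z)=\prod_\zeta\frac{\sinh(\pi(z-\zeta)/4D)}{\cosh(\pi(z-\bar\zeta)/4D)}$$
be the Blaschke product over all zeros $\zeta$ of $F$ in $R$.

**LEMMA 4.4.** *We have $n\le CD^{-2}$, $\ c\le|F/(G\Pi)|\le C$ in $R$, and*
$$V(\theta)=-D\int\kappa\Big(\frac{\theta-\zeta}D\Big)\,d\sigma(\zeta)+O(D),\qquad\theta\in J.\tag{4.7}$$

*Proof.* The function $H=\log|F/(G\Pi)|$ is harmonic inside $R$ and continuous on $R$. On the horizontal edges, $|\Pi|=1$. On the vertical sides, $|\log|\Pi||\le Cne^{-c/D}$. Lemma 4.1 and the maximum principle give $|H|\le C(1+ne^{-c/D})$.

By (4.2), the vertical integral of $\log|G|$ is $O(D)$. The same holds for the Blaschke factor of each further zero. This proves (4.7) with the error $O(D)(1+ne^{-c/D})$.

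Integration over $J$ and $|V|\le C$ now yield
$$cD^2(n-1)\le C+CDne^{-c/D}.$$
Hence $n\le CD^{-2}$, and all assertions follow. □

## 5. Distribution of the contact points

Put $\rho(\theta)=\operatorname{dist}(\theta,\mathbb R\setminus I)$.

**THEOREM 5.1.** *Suppose that* (A1)–(A3) *hold. Let $I$ be a regular contact arc of the limit, and let $\theta_1,\dots,\theta_n$ be the contact points of $u_d$ in a sufficiently small fixed neighbourhood $J$ of $I$. Then, as $d\to0$:*

(i) *The contact points satisfy*
$$d^2\sum_{j=1}^n\delta_{\theta_j}\rightharpoonup^*\frac14\,\rho(\theta)\,d\theta,\qquad d^2n\to\frac{|I|^2}{16}.$$

(ii) *For small $d$, all contact points in $J$, with at most one exception, satisfy $\mu_d(\{\theta_j\})>0$ and $W_d''(\theta_j)>0$.*

(iii) *At every interior point $\theta$ of $I$ other than its midpoint,*
$$d\,\log\max_{|s-\theta|\le2d}W_d(s)\to-\pi\rho(\theta).$$

In view of (4.4) and (4.5), the main remaining task is to find the mean of $\xi$. This is done by the next lemma, which is proved in Appendix 7.2.

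**LEMMA 5.2.** *Let $\bar\theta\ne\theta_*$ be an interior point of $I$ such that $\omega:=-V(\bar\theta)/D\to\infty$. Then*
$$\frac1{2D}\int_{\bar\theta-D}^{\bar\theta+D}\xi\,d\theta\to1,\qquad \frac1\omega\log\max_{|s-\bar\theta|\le D}\frac{W(s)}{D^2}\to-1 .$$

*Proof of Theorem 5.1.* Assertion (ii) follows from Cases I and II, since $F$ has a zero of order at least two at a degenerate contact point. For (i) and (iii) we may pass to subsequences, because the asserted limits are unique.

By Lemma 3.3, $F\to0$ in $L^2(I)$. Along a subsequence, therefore,
$$\int_{-1}^1|F(\bar\theta+Ds)|^2\,ds\to0\quad\text{for a.e. }\bar\theta\in I.$$
For such a point, (4.2), Montel's theorem and the identity theorem show that $F(\bar\theta+Dz)\to0$ locally uniformly in $|\operatorname{Im}z|<1$. The function $\log(C/(1-|t|))$ is an integrable majorant of $\log|F(\bar\theta+iDt)|$. Fatou's lemma thus gives $V(\bar\theta)/D\to-\infty$.

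By Lemma 5.2, the local averages of $\xi$ tend to $1$ a.e. in $I$. Since $\xi$ is bounded, $\xi\rightharpoonup1$ in $L^2(I)$.

Pass to a subsequence along which $V\to V_0$ uniformly. Then $V_0=0$ outside $I$. By (4.4), (4.5) and Lemma 4.3,
$$V_0'=-2\pi\ \text{ on }(\theta_-,\theta_*),\qquad V_0'=2\pi\ \text{ on }(\theta_*,\theta_+).$$
Since $V_0(\theta_\pm)=0$, the point $\theta_*$ is the midpoint of $I$, and
$$V_0=-2\pi\rho.\tag{5.1}$$

The measures $D^2\sigma$ are bounded, and $D^{-1}\kappa(\cdot/D)$ is an approximate identity of mass $\pi$. Hence (4.7) and (5.1) give $D^2\sigma\rightharpoonup^*2\rho\,d\theta$. Each gap carries mass two under $\sigma$, and the gaps shrink uniformly. Thus $D^2\sum_j\delta_{\theta_j}\rightharpoonup^*\rho\,d\theta$. Since $D=2d$ and $\int\rho=|I|^2/4$, this proves (i).

By (5.1), Lemma 5.2 applies at every interior point $\theta\ne\theta_*$, with $d\,\omega\to\pi\rho(\theta)$. Its second assertion proves (iii). □

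*REMARK 5.3.* Inside the arc, the mean spacing of contact points is of order $d^2$, and the slack between them is exponentially small in $1/d$. A reduction to finitely many active constraints thus involves about $|I|^2/(16d^2)$ of them, although the adjoint states stay uniformly bounded on $\Gamma$.

## 6. Existence of regular arcs and scope of the result

Take $b=0$, $\psi=1$ and $g=-h(\theta)y$. The problems are then strictly convex and coercive. Their solutions are bounded in $L^2$, and they satisfy (A3) by Remark 3.4 and uniqueness for $(\mathrm P_0)$.

By (3.1), $\Lambda^2=-\partial_\theta^2+B$ with a bounded Fourier multiplier $B$. For $d=0$, system (3.2) becomes
$$W_0''=f_0-m,\qquad f_0=h-\lambda_0^2+BW_0.$$

Choose a closed arc $I^*$ with $0<|I^*|<2\pi$. Let $W^*$ be smooth and positive outside $I^*$, and equal to $\frac12\operatorname{dist}(\cdot,I^*)^2$ in a neighbourhood of $I^*$. Then $f^*=(W^*)''+\chi_{I^*}$ is continuous and equals $1$ near $I^*$. For the continuous function $h^*=f^*+\lambda_0^2-BW^*$, the solution of $(\mathrm P_0)$ has slack $W^*$ and multiplier $\chi_{I^*}\,d\theta$.

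Now let $h$ be a real trigonometric polynomial uniformly close to $h^*$, so that (A1) holds. By the stability of coercive variational inequalities, $W_0$ is close to $W^*$ in $H^1$. Hence $f_0$ is uniformly close to $f^*$, and $m$ is weakly close to $\chi_{I^*}$. The zeros of $W_0$ lie in a small neighbourhood of $I^*$, where $f_0>1/2$ and $W_0$ is convex by (3.7). They form a single arc, which has positive length because it carries $m$. This is a regular contact arc.

If $u_0$ satisfies constant control bounds strictly, then so does $u_d$ for small $d$, by Theorem 3.2. Such bounds can therefore be added without affecting our conclusions. We have not treated active control bounds, controls entering nonlinearly, other domains or higher dimensions. Nor have we obtained an error term in Theorem 5.1.

## 7. Appendix

### 7.1. Proof of Lemma 3.1

Write $\langle k\rangle=1+|k|$ and $\beta=b_y(\cdot,Y)$. In this subsection $b,b_\theta,g_y$ denote the compositions with $Y$.

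Since $u$ is bounded in $L^2$, the trace $Y$ is bounded in $C(\mathbb T)$ and, by (3.2), in $H^1(\mathbb T)$. The zeroth Fourier coefficient of the adjoint equation bounds $\mu(\mathbb T)$. The two equations in (3.2) then give $|\hat u_k|\le C\langle k\rangle^{-1}$ and $|\hat Y_k|\le C\langle k\rangle^{-2}$. We claim that in fact
$$|\hat u_k|\le\frac{Ce^{-d|k|}}{\langle k\rangle},\qquad |\hat h_k|\le\frac{Ce^{-d|k|}}{\langle k\rangle^2}\quad\text{for }h=Y,\ b,\ b_\theta,\ \beta,\ g_y.\tag{7.1}$$

For $0\le\tau\le d$ and $M\in\mathbb N$, put
$$\|h\|_{(s)}=\sup_k\,\langle k\rangle^se^{\tau\min(|k|,M)}|\hat h_k|.$$
The exponential weight is submultiplicative. Therefore $\|h_1h_2\|_{(s)}\le C\|h_1\|_{(2)}\|h_2\|_{(s)}$ for $s=1,2$. Expand the data in powers of $y$ and use Cauchy's estimates together with (A1). The four compositions then have $\|\cdot\|_{(2)}$-norm bounded by an increasing function of $\|Y\|_{(2)}$, independently of $\tau$, $M$ and small $d$.

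The quantity $\mathcal N(\tau)=\|Y\|_{(2)}+\|u\|_{(1)}$ is finite and continuous in $\tau$, and $\mathcal N(0)\le C_0$. For $|k|\le K$ we use this bound on $\mathcal N(0)$. For $|k|>K$ we use first the adjoint equation and then the state equation. After enlarging $C_0$, we obtain
$$\mathcal N(\tau)\le e^{dK}C_0+C_0+K^{-1}\mathcal B(\mathcal N(\tau))$$
with a fixed increasing function $\mathcal B$. Choose $K>\mathcal B(4C_0)/C_0$, and then $d$ so small that $e^{dK}\le2$. The value $\mathcal N(\tau)=4C_0$ is now impossible, so $\mathcal N(d)<4C_0$. Letting $M\to\infty$ proves (7.1).

Let $h$ be either $u$ or $-iY'$. By (3.1), (3.2) and (7.1), we have $|\hat h_k|\le Ce^{-d|k|}/\langle k\rangle$ for all $k$, and
$$\hat h_k=-e^{-dk}\big(\hat\mu_k/k+O(k^{-2})\big),\qquad k\ge1.$$
Consider $\widehat{(\beta h)}_k=\sum_l\hat\beta_l\hat h_{k-l}$ for $k\ge1$. If $|l|\le k/2$, then
$$\hat\beta_l\hat h_{k-l}=-e^{-dk}\,\hat\beta_le^{dl}\big(\hat\mu_{k-l}/k+O(\langle l\rangle k^{-2})\big),\qquad|\hat\beta_le^{dl}|\le C\langle l\rangle^{-2}.$$
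The errors sum to $O(e^{-dk}k^{-2}\log 2k)$. The same bound holds for the terms with $|l|>k/2$, and for the terms needed to extend the main sum to all $l$. With $\beta_-(s)=\beta(s-id)=\sum_l\hat\beta_le^{dl}e^{ils}$, this gives
$$\widehat{(\beta h)}_k=-e^{-dk}\Big(\frac1k\widehat{(\beta_-\mu)}_k+O(k^{-3/2})\Big).\tag{7.2}$$

By (3.1) and the state equation,
$$k^2\hat Y_k=k\hat b_k+\lambda_k\hat u_k+O(e^{-dk}k^{-2}).$$
Here $k\hat b_k$ is the Fourier coefficient of $-ib_\theta+\beta\,(-iY')$, and $\lambda_k\hat u_k$ is given by the adjoint equation. Applying (7.2) twice, we find
$$k^2\hat Y_k=-e_k\hat\mu_k-\frac{2e^{-dk}}k\widehat{(\beta_-\mu)}_k+O(e^{-dk}k^{-3/2}).$$
By (A2), $\hat F_k=e_kk^2\hat Y_k+O(e^{-ck})$ with $c$ independent of $d$. Using (3.1) once more, we obtain (3.6) with
$$a=\tfrac12(1-e^{-D})-2\beta_- .$$

If $b_y\equiv0$, then $a$ is a positive constant. Otherwise $\beta\le-c$ on the real axis, and (7.1) gives $|\beta_--\beta|\le Cd\log(1/d)$. In both cases $a$ has the stated properties. □

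### 7.2. Proof of Lemma 5.2

Substitute $\bar\theta+Dz$ for the variable and divide $W$ by $D^2$. We keep the notation for the rescaled functions, points and counting measure $\sigma$, and write $z=s+it$. Then still $W''=F$. The massless point and the further zeros leave every bounded set.

*Step 1: The zeros are equidistributed.* By (4.7) and $|V'|\le C$, we have $(\kappa*\sigma)(s)=\omega+O(1+|s|)$ on the rescaled interval $J$. It follows that $\sigma([s,s+1])\le C(\omega+|s|)$ for all $s$.

Every vague limit point $\sigma_0$ of $\sigma/\omega$ is therefore a tempered measure with $\kappa*\sigma_0=1$. By (4.6), the Fourier transform of $\kappa$ is smooth and has no real zeros. Hence
$$\sigma/\omega\to ds/\pi\quad\text{vaguely}.\tag{7.3}$$
In particular, the contact points become dense in every bounded interval.

*Step 2: Vertical growth of $F$.* By Lemma 4.4 and (4.2),
$$\log|F(s+it)|=-\int\gamma(s-\zeta,t)\,d\sigma(\zeta)+h(s,t).$$
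Here $h$ is harmonic, even in $t$, and uniformly bounded on compact subsets of $|t|<1$. From (7.3) and (4.6) we obtain, locally uniformly in $0<t<1$,
$$\frac{\log|F|}\omega\to-(1-t),\qquad\frac{F'}{\omega F}\to-i.\tag{7.4}$$

For $0<t<1$,
$$-\partial_t\gamma(s,t)=\frac\pi2\,\frac{\cosh(\pi s/2)\sin(\pi t/2)}{\sinh^2(\pi s/2)+\sin^2(\pi t/2)}>0,$$
and this is at least $ct$ if $|s|\le1$ and $t\le1/2$. Since $|\partial_th|\le Ct$, (7.3) gives $\partial_t\log|F|\ge c\omega t$ for $|s|\le4$ and $0<t\le1/2$. In this region, therefore,
$$|F(s+i\tau)|\le|F(s+it)|\,e^{-c\omega t(t-\tau)},\qquad0\le\tau\le t.\tag{7.5}$$
Combining this monotonicity with (7.4), we get $|F(s+it)|\le e^{-\omega(1-t-o(1))}$ uniformly for $|s|\le4$ and $0\le t\le1/2$.

*Step 3: Comparison of $W$ with $F$.* Taylor's formula reads
$$W(s+it)=W(s)+itW'(s)-\int_0^t(t-\tau)F(s+i\tau)\,d\tau.\tag{7.6}$$
Integrating $F$ from a contact point shows that $|W(s)|+|W'(s)|\le e^{-\omega(1-o(1))}$ for $|s|\le4$. By (7.4), these two terms are negligible if $t$ stays away from zero.

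In the integral, substitute $\tau=t-v/\omega$. By (7.4), $F(s+i\tau)/F(s+it)\to e^{-v}$, and (7.5) provides an integrable majorant. Thus
$$\omega^2W/F\to-\int_0^\infty ve^{-v}\,dv=-1\tag{7.7}$$
locally uniformly for $|s|\le4$ and $0<t\le1/2$.

If $s$ is a contact point, the first two terms in (7.6) vanish. Then (7.5) and the symmetry in $t$ give
$$|\omega^2W/F|(s+it)\le Ct^{-2},\qquad0<|t|\le1/2.\tag{7.8}$$

*Step 4: The mean of $\xi$.* Choose contact points $s_\pm\to\pm2$ and $s'_\pm\to\pm3$. Taking the product over the gaps in $[s'_-,s'_+]$, define
$$S(z)=\prod_j\frac{(z-\theta_j)^2}{(z-p_j)(z-q_j)}=\exp\int_{s'_-}^{s'_+}\frac{\xi(v)}{z-v}\,dv .$$
The second formula holds for nonreal $z$, because $\xi=\chi_{(\theta_j,p_j)}+\chi_{(\theta_j,q_j)}$ a.e. in the $j$th gap. Since $0\le\xi\le2$, it implies $|S|^{-1}\le Ct^{-2}$ for $|s|\le3$ and $0<|t|\le1/2$.

In the rectangle $[s_-,s_+]+i[-\frac12,\frac12]$, the zeros of $F$ are exactly the $p_j,q_j$, and they are simple. Therefore
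$$\Theta=\frac{\omega^2W}{FS}$$
is holomorphic there. It is nonnegative on the real axis, since $W\ge0$ and both $F$ and $S$ are negative precisely on the intervals $(p_j,q_j)$.

By (7.7) and (7.8), $|\Theta|\le Ct^{-4}$ on the boundary of the rectangle. The maximum principle, applied to $\Theta(z)(z-s_-)^4(z-s_+)^4$, shows that $\Theta$ is locally uniformly bounded inside.

Pass to a subsequence such that $\Theta\to\Theta_0$ locally uniformly and $\xi\rightharpoonup^*\xi_0$ in $L^\infty(-4,4)$. By (7.7),
$$\Theta_0(z)\exp\int_{-3}^3\frac{\xi_0(v)}{z-v}\,dv=-1,\qquad|s|<2,\quad0<t<\tfrac12 .$$
The holomorphic function $\Theta_0$ is not identically zero, so it is positive a.e. on $(-2,2)$. As $t\downarrow0$, the imaginary part of the integral tends to $-\pi\xi_0(s)$ for a.e. $s$. Hence $e^{-i\pi\xi_0}=-1$ a.e. on $(-2,2)$. Since $0\le\xi_0\le2$, this forces $\xi_0=1$, and the first assertion follows.

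*Step 5: The size of $W$.* The function $w=\omega^{-1}\log|W|+1-t$ is subharmonic. By Step 2 and (7.6), $w\le o(1)$ on $[-2,2]+i[0,\frac12]$. By (7.4) and (7.7), $w(i/4)\to0$.

Suppose that $w\le-\varepsilon$ on $[-1,1]$ along a subsequence. Comparison with the harmonic measure of this segment would give $w(i/4)\le-c\varepsilon+o(1)$, which is impossible. Thus $\max_{[-1,1]}w\to0$. This is the second assertion. □
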